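# A short proof of Mahjoub's theorem on perfectly two-edge connected graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph is perfectly 2-edge connected if the trivial and cut inequalities describe its 2-edge connected spanning subgraph polytope. Mahjoub proved that a 3-edge connected graph other than $K_4$ has this property, provided that it is not reducible to a graph of a certain class $\Gamma$ and that all its one-step reductions have the property. We give a short, self-contained proof. We show that a counterexample is simple, and then contract cycles and delete edges until no two disjoint cycles remain. This exposes either a graph $K_{3,n}$, which lies in $\Gamma$, or a subdivision of $K_4$ with a fractional extreme point.

*Keywords:* 2-edge connected graphs; Polytopes; Cut inequalities; Disjoint cycles

## 1. Introduction and notation

Graphs are finite and undirected. Multiple edges are allowed and loops are not. If $G=(V,E)$ is a graph and $\emptyset\ne U\subsetneq V$, the edges between $U$ and $V\setminus U$ form the *cut* $\delta(U)$. The graph is *$k$-edge connected* if every cut has at least $k$ edges.

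Let $\mathrm{TECP}(G)$ be the convex hull of the incidence vectors of the 2-edge connected spanning subgraphs of $G$. Write $x(F)=\sum_{e\in F}x(e)$. These vectors are exactly the integer points of the polytope $P(G)$ defined by

$$0\le x(e)\le 1\qquad\text{for all } e\in E, \tag{1.1}$$

$$x(\delta(U))\ge 2\qquad\text{for all cuts } \delta(U). \tag{1.2}$$

Following Mahjoub [6], we call $G$ *perfectly 2-edge connected* (*perfectly-TEC*) if $\mathrm{TECP}(G)=P(G)$. Equivalently, $P(G)$ is *integral*, that is, all its extreme points are integer. In such a graph, a minimum weight 2-edge connected spanning subgraph can be found by linear programming.

Mahjoub [5] showed that series-parallel graphs are perfectly-TEC. In [6] he introduced a class $\Gamma$ and three reduction operations, and obtained a sufficient condition for a 3-edge connected graph to be perfectly-TEC [6, Theorem 4.3]. This is Theorem 4.4 below. Fonlupt and Mahjoub [3] later characterized the perfectly-TEC graphs through a study of minimal fractional extreme points. Their result goes further, and we neither use nor reprove it.

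The proof in [6] relies on the series-parallel theorem, on uncrossing tight cuts, and on gluing solutions along cuts with two or three edges. It ends with two long case analyses of $K_4$ minors. The proof given here needs none of these steps. Its main observation is that if cycles are contracted for as long as a $K_4$ minor survives, then the underlying simple graph has minimum degree at least three and no two disjoint cycles. Such graphs were classified by Dirac [2], in the 3-connected case, and by Lovász [4]. We need only a weak form of their classification, which has a short direct proof. Apart from elementary facts on graphs and polytopes, everything we use is proved below.

Section 2 describes the two families of graphs at which the reduction ends. Section 3 contains the polyhedral part of the argument. Section 4 contains the graph-theoretic part and the theorem.

We close this section with some notation. For $W\subseteq V$, let $G(W)$ be the subgraph induced by $W$, and let $E(W)$ be its edge set. We call $W$ *connected* if $G(W)$ is connected. The graph $G\setminus W$ is obtained by deleting $W$. The graph $G/W$ is obtained by deleting $E(W)$ and identifying the nodes of $W$, keeping multiple edges. Two parallel edges form a cycle of length two, and "disjoint" means node-disjoint. A *$K_4$ minor* consists of four disjoint, nonempty, connected node sets, every two of which are joined by an edge. An inequality is *tight* for $x$ if $x$ satisfies it with equality.

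## 2. Two families of graphs

The class $\Gamma$ of [6] consists of the graphs $G=(V,E)$ having a set $S$ of three nodes such that

1. every edge has an endnode in $S$;
2. $|V\setminus S|\ge3$, and $G=K_{3,3}$ if equality holds;
3. $\delta(S)$ contains no multiple edges.

We shall use only the fact that $K_{3,n}\in\Gamma$ for all $n\ge3$.

A *pyramid* consists of a triangle, a further node called the *apex*, and three paths, called *legs*, from the apex to the three nodes of the triangle. The legs have only the apex in common, and each may have any positive length. Thus $K_4$ is a pyramid, and every other pyramid has a node of degree two. The fractional point in the next lemma is the one given in [6] for odd wheels with subdivided spokes.

**Lemma 2.1.** *No pyramid is perfectly-TEC.*

**Proof.** Put $x(e)=1$ on the legs and $x(e)=\frac12$ on the triangle. The legs form a spanning tree, so every cut contains a leg edge. A cut with exactly one leg edge separates one node of the triangle from the other two, and so contains two triangle edges. Hence $x$ satisfies (1.1) and (1.2).

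Moreover, $x$ is the only solution of the equations $x(e)=1$ on the legs and $x(\delta(v))=2$ at the three nodes $v$ of the triangle. It is therefore a fractional extreme point. $\square$

## 3. On minimally nonperfectly-TEC graphs

### 3.1. Reduction operations and faces

The operations of [6] act on 2-edge connected graphs as follows.

- $\theta_1$: delete an edge, provided the graph stays 2-edge connected.
- $\theta_2$: contract a set of at least two nodes that induces a 2-edge connected subgraph.
- $\theta_3$: contract an edge both of whose endnodes have degree two.

A graph is *reducible* to $H$ if some sequence of these operations, possibly empty, turns it into $H$. Contracting the node set of a cycle is an instance of $\theta_2$. A 2-edge connected spanning subgraph can always be reached by $\theta_1$. We shall not need $\theta_3$.

The following lemma is a form of [6, Lemmas 3.1 and 3.2].

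**Lemma 3.1.** *Let $H$ be obtained from $G$ by deleting an edge $e$ under $\theta_1$, or by contracting a set $W$ under $\theta_2$. Then $H$ is perfectly-TEC if and only if the face*

$$\{x\in P(G): x(e)=0\},\qquad\text{respectively}\qquad \{x\in P(G): x(f)=1\text{ for all }f\in E(W)\},$$

*is integral. In particular, if $G$ is perfectly-TEC then so is $H$.*

**Proof.** Dropping the fixed coordinates identifies the face with $P(H)$. This is clear for $\theta_1$. For $\theta_2$, the cuts of $G$ that do not split $W$ are the cuts of $G/W$. Every other cut contains two edges of $E(W)$, so its inequality holds automatically. Finally, faces of an integral polytope are integral. $\square$

### 3.2. Multiple edges

The next lemma replaces the series-parallel theorem. Passing to an integer point that keeps the tight inequalities is a device from [6], and raising a component to 1 is in the spirit of [3].

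**Lemma 3.2.** *Let $G$ be 3-edge connected and not perfectly-TEC. Suppose that every graph obtained from $G$ by one operation $\theta_1$ or $\theta_2$ is perfectly-TEC. Then $G$ is simple.*

**Proof.** Let $x$ be a fractional extreme point of $P(G)$. Suppose that the set $A$ of edges between some two nodes $u,v$ has at least two elements. By Lemma 3.1, applied to the edges of $A$ and to $W=\{u,v\}$, the faces

$$\{y\in P(G):y(e)=0\}\quad (e\in A)\qquad\text{and}\qquad Q=\{y\in P(G): y=1\text{ on }A\}$$

are integral, so none of them contains $x$. Hence $x>0$ on $A$, and $x(f)<1$ for some $f\in A$.

Every cut contains all of $A$ or none of it. If a second edge of $A$ were fractional, we could shift a small weight between it and $f$ in either direction and remain in $P(G)$. This is impossible at an extreme point. So $x=1$ on $A\setminus\{f\}$, and $x(A)>1$.

At most one tight cut contains $f$. Indeed, the symmetric difference of two such cuts would be a cut of weight at most $4-2x(A)<2$. Since $0<x(f)<1$, at most one inequality tight for $x$ involves $f$.

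Raise $x(f)$ to 1. The resulting point lies in $Q$, so it is a convex combination of integer points of $P(G)$. Let $y$ be one of these, with positive coefficient. Every inequality that is tight for $x$ and does not involve $f$ is tight for $y$. If a tight cut for $x$ contains $f$, change $y(f)$ to the integer that gives this cut weight 2. Now $y$ is an integer vector satisfying with equality all the inequalities tight for $x$. But $x$ is the only such vector, a contradiction. $\square$

## 4. Reduction to a pyramid or to a graph of $\Gamma$

We prove three lemmas on graphs and then deduce the theorem. The first is due to Dirac [1]. We include a proof, which uses a path rotation of the kind found in Pósa [7].

**Lemma 4.1.** *Every simple graph of minimum degree at least three has a $K_4$ minor.*

**Proof.** The first node of a longest path has all its neighbours on that path. Choose a longest path $v_0,\dots,v_k$ and an edge $v_0v_i$ with $i\ge2$, so that $i$ is as small as possible over all such choices. Then $v_0$ has a third neighbour, which lies in $\{v_{i+1},\dots,v_k\}$.

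The path $v_{i-1},\dots,v_0,v_i,\dots,v_k$ and the edge $v_{i-1}v_i$ attain the same minimum. So $v_{i-1}$ also has a neighbour in $\{v_{i+1},\dots,v_k\}$. The sets
$$\{v_0\},\quad \{v_1,\dots,v_{i-1}\},\quad \{v_i\},\quad \{v_{i+1},\dots,v_k\}$$
form a $K_4$ minor. $\square$

**Lemma 4.2.** *Let $G$ be a 3-edge connected graph with a $K_4$ minor. By contracting node sets of cycles, $G$ can be reduced to a graph $H$ whose underlying simple graph has minimum degree at least three and no two disjoint cycles.*

**Proof.** Contract node sets of cycles, one at a time, for as long as this leaves a graph with a $K_4$ minor. Let $H$ be the final graph. It has at least four nodes. It is 3-edge connected, since its cuts are cuts of $G$. Moreover,

$$\text{if $H(W)$ is connected and contains a cycle, then $H/W$ has no $K_4$ minor.} \tag{4.1}$$

Otherwise, contracting only that cycle would also leave a $K_4$ minor.

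**Claim 1.** *No set of at most two nodes disconnects $H$.*

*Proof.* Suppose that $S$ is such a set, and let $V_1,\dots,V_4$ be a $K_4$ minor of $H$. The sets $V_i$ that miss $S$ are pairwise adjacent, so they lie in one component of $H\setminus S$. Let $D$ be the node set of another component. Then no $V_i$ is contained in $D$.

At least three edges join $D$ to $S$, so two of them end at the same node $s\in S$. Thus $W=D\cup\{s\}$ induces a connected subgraph containing a cycle. Regard $H/W$ as a graph on $V(H)\setminus D$, with $s$ as the contracted node.

A path of $H$ with both ends outside $D$ can pass through $D$ only from one node of $S$ to the other. In that case these two nodes are adjacent in $H/W$. Hence, if $X\not\subseteq D$ is connected in $H$, then $X\setminus D$ is connected in $H/W$. Applying this to the sets $V_i$ and $V_i\cup V_j$ shows that the sets $V_i\setminus D$ form a $K_4$ minor of $H/W$. This contradicts (4.1).

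**Claim 2.** *No cycle $C$ of length at least three is disjoint from another cycle of $H$.*

*Proof.* Otherwise, let $D$ be the node set of the component of $H\setminus V(C)$ containing the other cycle. The neighbours of $D$ lie on $C$, and by Claim 1 there are at least three of them. Split $C$ into three disjoint paths, each containing a neighbour of $D$. Together with the contracted node, these paths form a $K_4$ minor of $H/D$. This again contradicts (4.1).

By Claim 1, every node of $H$ has at least three distinct neighbours. With Claim 2, this proves the lemma. $\square$

The last lemma is the weak form of the Dirac–Lovász classification [2, 4] that we need. Its proof begins with the standard shortest cycle argument.

**Lemma 4.3.** *Let $H$ be a simple graph of minimum degree at least three with no two disjoint cycles. Then $H$ has a spanning subgraph that is a pyramid or a graph $K_{3,n}$ with $n\ge3$.*

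**Proof.** By deleting edges, we may assume that no two nodes of degree greater than three are adjacent.

Let $C$ be a shortest cycle. It has no chord, so $H\setminus V(C)$ is nonempty, and by hypothesis it is a forest. A node of degree at most one in this forest has two neighbours on $C$. This gives a cycle of length at most $|C|/2+2$. Hence $|C|\le4$.

The nodes of $C$ of degree greater than three are pairwise nonadjacent. We can therefore choose two nodes $a,b$ of $C$, opposite if $|C|=4$, such that the remaining nodes of $C$ have degree three. These remaining nodes are adjacent to both $a$ and $b$, so they have degree one in
$$T=H\setminus\{a,b\}.$$
A cycle of $T$ would thus be disjoint from $C$. Hence $T$ is a forest.

Since $H$ has minimum degree three, $T$ has no isolated node. Each leaf of $T$ is adjacent to both $a$ and $b$, and each node of degree two in $T$ is adjacent to at least one of them. If $T$ had two components, one would form a cycle with $a$ and the other a disjoint cycle with $b$. So $T$ is a tree.

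*Case 1: $T$ is a path $t_1,\dots,t_m$.* If $m=2$, then $H=K_4$. If $m\ge3$, we may assume that $t_2$ is adjacent to $a$. The triangle $a\,t_1t_2$ and the three legs
$$(t_m,a),\qquad (t_m,b,t_1),\qquad (t_m,t_{m-1},\dots,t_2)$$
form a spanning pyramid.

*Case 2: $T$ has a node $t$ of degree at least three.* Suppose that a component $B$ of $T\setminus\{t\}$ has more than one node. Take two leaves of $B$. Both have degree at most two in $T$, and at least one is a leaf of $T$. So they have a common neighbour in $\{a,b\}$, say $a$, and $B$ forms a cycle with $a$. Two other components of $T\setminus\{t\}$ each contain a leaf of $T$. The path of $T$ between these two leaves forms a cycle with $b$. The two cycles are disjoint, a contradiction.

Hence $T$ is a star with centre $t$ and $n\ge3$ leaves. Each leaf is adjacent to $a$, $b$ and $t$, which gives a spanning $K_{3,n}$. $\square$

We can now prove the theorem.

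**Theorem 4.4** (Mahjoub [6, Theorem 4.3]). *Let $G$ be a 3-edge connected graph such that*

(i) *$G\ne K_4$;*

(ii) *$G$ is not reducible to a graph of $\Gamma$;*

(iii) *every graph obtained from $G$ by one of the operations $\theta_1,\theta_2,\theta_3$ is perfectly-TEC.*

*Then $G$ is perfectly-TEC.*

**Proof.** Suppose not. By (iii) and Lemma 3.2, $G$ is simple. Its minimum degree is at least three, so it has a $K_4$ minor by Lemma 4.1. By Lemmas 4.2 and 4.3, a sequence of operations $\theta_2$ and $\theta_1$ reduces $G$ to a pyramid or to $K_{3,n}$ with $n\ge3$. The second outcome is excluded by (ii).

If the sequence is nonempty, then the pyramid is perfectly-TEC by (iii) and Lemma 3.1. This contradicts Lemma 2.1. So $G$ is itself a pyramid. As it has no node of degree two, $G=K_4$, contrary to (i). $\square$

The proof uses slightly less than the stated hypotheses. Condition (iii) is needed only for $\theta_1$ and $\theta_2$. In condition (ii), it suffices to exclude reductions by these two operations to the graphs $K_{3,n}$, $n\ge3$.

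**Remark 4.5.** The theorem also holds if "reducible" is taken to require at least one operation. The only further case is then $G=K_{3,n}$, which is perfectly-TEC by the following argument from [6, Theorem 2.1]. By total unimodularity, (1.1) and the inequalities $x(\delta(v))\ge2$, $v\in V$, define an integral polytope containing $P(G)$. Its integer points are the spanning subgraphs of minimum degree at least two. If such a subgraph had a cut with at most one edge, both sides would contain a cycle. But $K_{3,n}$ has no two disjoint cycles. So this polytope is $\mathrm{TECP}(G)$, and $P(G)=\mathrm{TECP}(G)$.
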